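# Piecewise Linear Paths in Bayesian Optimal Design: A Classification of the Analytic Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite candidate set, Bayesian $c$-optimal designs depend piecewise linearly on the weight of the prior, and Sagnol and Pronzato (2023) compute them by a finite homotopy. We determine how far this property extends. Among real-analytic information functions, exactly three families have it for every prior and every candidate set: the $c$-criteria of submodels, the square roots of quadratic forms, and the criteria whose Hessian has rank at most one. For every other analytic information function, there are a prior and at most three candidate points such that a piecewise linear path of efficiency $1-\varepsilon$ needs of the order of $\varepsilon^{-1/4}$ pieces. Two points do not always suffice. With at least three parameters, the $c$-criteria are the only members of the three families that vanish on an open set of singular information matrices.

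## 1 Introduction

An approximate Bayesian design distributes a budget of $n$ observations over $p$ candidate points. The best distribution depends on the weight $\lambda=\sigma^2/n$ of the prior, so a design problem defines a path of solutions $\lambda\mapsto w^*(\lambda)$. If this path consists of finitely many linear pieces, it can be followed exactly from one breakpoint to the next.

Sagnol and Pronzato (2023, Theorem 4.1) proved that this is the case for $c$-optimality. They combined the equivalence with a quadratic lasso (Sagnol and Pauwels, 2019) with a reparametrization of the lasso homotopy (Osborne et al., 2000; Efron et al., 2004). Their Remark 4.2 notes that the argument does not carry over directly to $L$-optimality, whose dual is not polyhedral. This raises the question of which criteria have piecewise linear paths.

Earlier work mostly gives sufficient conditions. Parametric quadratic programs have piecewise linear solutions (Markowitz, 1956). So do problems with a piecewise quadratic loss and a piecewise linear penalty (Rosset and Zhu, 2007). Recent path algorithms also rest on parametric quadratic programming (Schmelzer and Hastie, 2026; Hobson et al., 2026). On the negative side, Yuan and Lin (2006) showed that group lasso paths are in general not piecewise linear, which is the regression counterpart of the $L$-optimal case. We know of no result that treats a whole class of design criteria.

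**Our contribution** is a necessary and sufficient condition for analytic information functions, when the prior and the candidate set are arbitrary (Corollary 4.7). Outside three explicit families, piecewise linearity fails on a problem with at most three points (Theorem 4.6). If the Hessian of the criterion has rank at least three somewhere, the optimal designs of that problem trace a curved arc in the simplex, so no reparametrization of $\lambda$ helps. These results concern the shape of the path. They do not rule out following a curved path numerically.

The closest geometric antecedent is Blaschke's (1916) theorem that a smooth convex body in $\mathbb R^3$ with planar shadow boundaries is an ellipsoid. As in classical affine geometry, we recognize quadrics by the vanishing of a cubic form. In a design problem, however, weight moves only between rank-one matrices, and the Hessian may be highly degenerate. The $c$-criterion turns out to be an exceptional solution of this restricted problem.

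Section 2 fixes the notation. Section 3 shows that the three families have piecewise linear paths, and Section 4 proves the converse. Section 5 applies the results to classical criteria.

## 2 Background on information functions and notation

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices, with $\langle X,Y\rangle=\operatorname{trace}(XY)$, and let $\mathbb S_{++}$ be the positive definite cone. We write $R[a]=a^\top Ra$. Given candidate points $a_1,\dots,a_p\in\mathbb R^m$, a prior precision $M_0\in\mathbb S_{++}$ and a design $w$ in the probability simplex $\mathcal P_p$, set
$$M(w,\lambda)=\lambda M_0+\sum_{i=1}^p w_iA_i,\qquad A_i=a_ia_i^\top .$$

An *information function* is a concave function $\psi:\mathbb S_{++}\to(0,\infty)$ that is positively homogeneous of degree one (Pukelsheim, 1993). Such a function is nondecreasing in the Loewner order. An optimal design maximizes $\psi(M(w,\lambda))$ over $\mathcal P_p$, and the *efficiency* of a design is the ratio of its value to the maximum. The $c$-criterion is $\psi(M)=1/(c^\top M^{-1}c)$.

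Where $\psi$ is differentiable, its gradient $N=N(M)$ is positive semidefinite and homogeneous of degree zero, and
$$\psi(M)=\langle N,M\rangle,\qquad \psi(M')\le\langle N,M'\rangle\quad\text{for all }M'. \tag{2.1}$$
If $\psi$ is also differentiable at $M'$, equality holds exactly when $N(M')=N$. The equivalence theorem states that $w$ is optimal if and only if it is supported on the maximizers of $i\mapsto N[a_i]$, with $N$ evaluated at $M(w,\lambda)$.

Where $\psi$ is analytic, let $Q=-\nabla^2\psi(M)$. This is a positive semidefinite bilinear form on $\mathbb S$, and we write $Q(X,Y)=\langle QX,Y\rangle$. Let $F=\psi^2/2$ and let $T$ be the third derivative of $F$ at $M$. We identify $T(X,Y,\cdot)$ with an element of $\mathbb S$. Differentiation and homogeneity give
$$\nabla^2F(X,Y)=\langle N,X\rangle\langle N,Y\rangle-\psi\, Q(X,Y),\qquad QM=0,\qquad T(M,\cdot,\cdot)=0. \tag{2.2}$$

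We say that $\psi$ has *piecewise linear paths* if the following holds for every prior and every finite candidate set. Each compact interval $J\subset(0,\infty)$ is a finite union of intervals, on each of which some affine map $\lambda\mapsto w(\lambda)$ gives optimal designs. Neither uniqueness nor continuity is required.

## 3 Criteria with piecewise linear paths

We distinguish three types of information function on an open subset of $\mathbb S_{++}$.

* **Type I:** $\psi(M)=\min_{y\in\mathcal A}y^\top My$ for an affine subspace $\mathcal A$ with $0\notin\mathcal A$.
* **Type II:** $\psi^2$ is a quadratic form in $M$.
* **Type III:** the Hessian of $\psi$ has rank at most one at every point.

The hyperplane $\mathcal A=\{y:c^\top y=1\}$ gives the $c$-criterion. A smaller $\mathcal A$ gives a $c$-criterion for the submodel whose parameter lies in the span of $\mathcal A$. Type II includes $D$-optimality for $m=2$. Type III includes weighted geometric means of two linear information functions.

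The following property of developable hypersurfaces is classical. We include the short proof.

**Lemma 3.1.** *Let $\psi$ be analytic and of type III on $\mathbb S_{++}$. Every $M\in\mathbb S_{++}$ lies on a hyperplane $\mathcal H$ such that the gradient of $\psi$ is constant on $\mathcal H\cap\mathbb S_{++}$.*

*Proof.* This is clear if $\psi$ is linear. Otherwise the Hessian has rank one on a dense open set. Near a point $M$ of this set, the level set of the gradient is a hypersurface. By (2.1) this level set is convex, so it contains an open piece of a hyperplane $\mathcal H$ through $M$. By analyticity, $\psi=\langle N(M),\cdot\rangle$ on all of $\mathcal H\cap\mathbb S_{++}$. For other points $M$, take a limit of such hyperplanes. ∎

**Theorem 3.2.** *An information function $\psi$ has piecewise linear paths in each of the following cases:*

*(i) $\psi(M)=\min_{y\in P}y^\top My$ for a nonempty polyhedron $P$ with $0\notin P$, which includes type I;*

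*(ii) $\psi$ is of type II on $\mathbb S_{++}$;*

*(iii) $\psi$ is analytic and of type III on $\mathbb S_{++}$.*

*Proof.* The set $\mathcal G$ of pairs $(\lambda,w)$ with $\lambda\in J$ and $w$ optimal is compact. It suffices to write it as a finite union of convex sets. Indeed, the closure of each such set contains a segment that joins its smallest and largest values of $\lambda$.

(i) Write $P=\{y:Cy\ge d\}$. The gradient of $\psi$ is $yy^\top$, where $y$ is the unique minimizer. Let $y_0$ be the minimizer for $M_0$. If $a_i^\top y_0=0$ for all $i$, every design is optimal. Otherwise $t=\max_i|a_i^\top y|$ is positive at every $M(w,\lambda)$, because $t=0$ would force $y=y_0$.

Put $z=\lambda y/t$ and $s=\lambda/t$. By the KKT conditions for $y$ and the equivalence theorem, $w$ is optimal exactly when there are $z$, $s>0$, $\mu\ge0$ and signs $\sigma_i$ such that
$$M_0z+\sum_iw_i\sigma_ia_i=C^\top\mu,\qquad Cz\ge sd,\qquad |a_i^\top z|\le\lambda,$$
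$$\mu_j(Cz-sd)_j=0,\qquad w_i(\sigma_ia_i^\top z-\lambda)=0\qquad\text{for all }i,j.$$
Fix the signs and a vanishing factor in each product. The system is then linear in $(\lambda,w,z,s,\mu)$, and there are finitely many such choices.

(ii) The matrix $\nabla F=\psi N$ is linear in $(\lambda,w)$. The optimality conditions are therefore linear once the support is fixed, as in any parametric quadratic program.

(iii) Let $g_{ij}(M)=\langle N(M),A_i-A_j\rangle$. If $g_{ij}\equiv0$, weight can be moved from $j$ to $i$ without changing $\psi$, and we delete $j$. So assume that no $g_{ij}$ with $i\neq j$ vanishes identically.

We claim that the gradient takes finitely many values at the zeros of $g_{ij}$ in a compact subset of $\mathbb S_{++}$. Otherwise there are zeros $M_l\to M_\infty$ with distinct gradients, whose hyperplanes $\mathcal H_l$ from Lemma 3.1 converge to some $\mathcal H_\infty$. Choose $M'\in\mathbb S_{++}\setminus\mathcal H_\infty$ with $g_{ij}(M')\ne0$. The line through $M_\infty$ and $M'$ meets the $\mathcal H_l$ in distinct zeros of $g_{ij}$ that accumulate at $M_\infty$. This contradicts analyticity.

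Hence only finitely many gradients occur at optimal designs with two or more support points. By (2.1), the part of $\mathcal G$ with a given gradient is compact and convex, so it projects onto a closed subinterval of $J$. Outside these subintervals, every optimal design is a vertex of $\mathcal P_p$. The optimal design is then unique by convexity, and locally constant because $\mathcal G$ is closed. ∎

## 4 A lower bound for all other analytic criteria

Throughout this section, $\psi$ is an information function that is analytic near the matrices considered.

### 4.1 Curvature of the path

A *configuration at $M$* is a tuple $a_1,\dots,a_k$ with $N[a_i]=1$ for all $i$. It is *regular* if $Q(\Delta,\Delta)>0$ whenever $\Delta=\sum_i\delta_iA_i$ with $\delta\ne0$ and $\sum_i\delta_i=0$.

A regular configuration has a unique *direction* $X=\sum_ix_iA_i$, defined by
$$\sum_ix_i=1,\qquad Q(X,A_i-A_j)=0\quad\text{for all }i,j.$$
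It is *flat* if $T(X,X,A_i-A_j)=0$ for all $i,j$.

These notions are preserved by linear changes of the parameter and, after rescaling the points, by multiplication of $\psi$ by a constant. At a given $M$ we may therefore assume $\psi(M)=1$, and also $M=I$ when convenient.

**Lemma 4.1.** *Let $a_1,\dots,a_k$, with $k\in\{2,3\}$, be a regular configuration that is not flat. For these candidate points, there are a prior and a compact interval $J$ of positive length such that:*

*(i) on $J$, the optimal design $w^*(\lambda)$ is unique and analytic, with nonzero second derivative;*

*(ii) the least number of affine pieces in a path of designs with efficiency at least $1-\varepsilon$ on $J$ is $\Theta(\varepsilon^{-1/4})$ as $\varepsilon\to0$;*

*(iii) if $k=3$, any family of line segments in $\mathcal P_3$ that contains a design of efficiency at least $1-\varepsilon$ for each $\lambda\in J$ has $\Omega(\varepsilon^{-1/4})$ members.*

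*Proof.* By regularity and the implicit function theorem, the equations
$$\sum_i\eta_i=t,\qquad\Big\langle\nabla F\Big(M+\sum_i\eta_iA_i\Big),A_j-A_1\Big\rangle=0\quad(j=2,\dots,k)$$
have an analytic solution $\eta(t)$ with $\eta(0)=0$. Differentiating once gives $\eta'(0)=x$. Differentiating twice gives
$$\psi\,Q\Big(\sum_i\eta_i''(0)A_i,\;A_j-A_1\Big)=T(X,X,A_j-A_1),$$
so $\eta''(0)\neq0$.

Choose $\zeta\in\mathbb R^k$ with positive entries so small that $M_0=M-\sum_i\zeta_iA_i$ is positive definite. With $s=\sum_i\zeta_i$, set
$$\lambda=\frac1{s+t},\qquad w^*(\lambda)=\lambda\,(\zeta+\eta(t)). \tag{4.1}$$
Then $M(w^*,\lambda)=\lambda(M+\sum_i\eta_iA_i)$. For small $t$, the design $w^*$ has full support and is optimal by the equivalence theorem. It is unique because the Hessian along the simplex is negative definite.

At $\lambda=1/s$, the first two derivatives of $w^*$ are $\zeta-sx$ and $s^3\eta''(0)$. This proves (i). If $k=3$, the vector $\zeta-sx$ ranges over an open subset of the plane of vectors with zero sum. We then choose $\zeta$ so that the two derivatives are independent.

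Uniformly on a short interval $J$, the loss of efficiency of $w$ is of order $\|w-w^*(\lambda)\|^2$ near $w^*(\lambda)$. By concavity, a design of efficiency at least $1-\varepsilon$ lies within $\delta=O(\sqrt\varepsilon)$ of $w^*(\lambda)$.

If $|f'|$ or $|f''|$ is bounded away from zero on $J$, then $\{|f|\le\delta\}$ has measure $O(\sqrt\delta)$. Apply this to a coordinate of $w^*$ with nonzero second derivative, minus an affine function. Each affine piece then covers a length $O(\varepsilon^{1/4})$. Conversely, linear interpolation with mesh $h$ loses $O(h^4)$ in efficiency. This proves (ii).

For (iii), let $f$ be the signed distance from $w^*(\lambda)$ to a line in the plane of $\mathcal P_3$. The two derivatives of $w^*$ are independent. Hence, if $J$ is short, one of $|f'|$ and $|f''|$ is bounded below on $J$ by a positive constant that does not depend on the line. Each segment thus serves a set of $\lambda$ of measure $O(\varepsilon^{1/4})$. ∎

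The next two subsections work under the following assumption.

**(H)** On a nonempty open set $\mathcal U_0\subset\mathbb S_{++}$, the gradient $N$ has constant rank and $Q$ has constant rank $\rho\ge2$. At every $M\in\mathcal U_0$, every regular configuration of size $\min(3,\rho)$ is flat.

### 4.2 Gradients of rank one

**Proposition 4.2.** *If (H) holds and $N$ has rank one, then $\psi$ is of type I on a nonempty open subset of $\mathcal U_0$.*

*Proof.* Locally $N=yy^\top$ with $y=y(M)$ analytic. If $\dot y$ is the derivative of $y$ in the direction $X$, then
$$Q(X,\Delta)=-2\,\dot y^\top\Delta y. \tag{4.2}$$
The map $M\mapsto y(M)$ therefore has rank $\rho$. After shrinking $\mathcal U_0$, its image is a connected $\rho$-dimensional manifold $\mathcal Y$. By (2.1), $y(M)$ minimizes $y'^\top My'$ over $y'\in\mathcal Y$. We show that the second fundamental form of $\mathcal Y$ vanishes.

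*(i) Expansion of the minimizer.* Fix $M$ and normalize so that $M=I$ and $\|y\|=1$. The tangent space $\mathcal T$ of $\mathcal Y$ at $y$ is orthogonal to $y$. Write the nearby points of $\mathcal Y$ as $y+z+h(z)$, where $z\in\mathcal T$ and
$$h(z)=\tfrac12h_2(z,z)+\tfrac16h_3(z,z,z)+\cdots\in\mathcal T^\perp .$$
Define a symmetric operator $C$ on $\mathcal T$ and a quadratic map $q:\mathcal T\to\mathcal T$ by
$$z^\top Cz=y^\top h_2(z,z),\qquad z'^\top q(z)=\tfrac12\,y^\top h_3(z,z,z').$$

For $e\in\mathcal T$ put $u=y+e$. Let $z(t)=tv+t^2v_2+O(t^3)$ be the coordinate of $y(I+tuu^\top)$. This point is stationary for $\|y+z+h(z)\|^2+t\,(u^\top(y+z+h(z)))^2$, so
$$(I+C)z+q(z)+t\,[e+(e^\top z)e+Cz]=O(t^3).$$
With $L=I+C$, the terms of order $t$ and $t^2$ give
$$Lv=-e,\qquad Lv_2=v-q(v)+(e^\top v-1)Lv. \tag{4.3}$$
Since $e$ is arbitrary, $L$ is invertible and $v$ ranges over all of $\mathcal T$.

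*(ii) Use of flatness.* Let $v\ne0$. Consider the configuration $a_1=u$ and $a_j=u+d_j$ for $2\le j\le\min(3,\rho)$, where each $d_j$ is orthogonal to $y$ and $v$. We have $(A_j-A_1)y=d_j$. By (4.2), the configuration is regular exactly when the projections of the $d_j$ on $\mathcal T$ are independent, and its direction is then $X=uu^\top$.

These projections range over $\mathcal T\cap v^\perp$, which has dimension $\rho-1$. So the vectors $d_2$ that occur in regular configurations are dense in $\{y,v\}^\perp$.

With $y_t=y(I+tX)$ we have
$$\langle\nabla F(I+tX),A_2-A_1\rangle=\psi(I+tX)\,(d_2^\top y_t)\,(2u+d_2)^\top y_t=2t^2d_2^\top\big(v_2+\tfrac12h_2(v,v)\big)+O(t^3).$$
Flatness says that the coefficient of $t^2$ is zero. Hence $v_2+\frac12h_2(v,v)\in\operatorname{span}(y,v)$. Projecting on $\mathcal T$ and $\mathcal T^\perp$ gives
$$v_2\in\mathbb Rv,\qquad h_2(v,v)\in\mathbb Ry. \tag{4.4}$$
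By (4.3), $v-q(v)\in\mathbb R\,Lv$. Subtracting the same relation for $-v$ gives $v\in\mathbb R\,Lv$. Every vector is thus an eigenvector of $L$, so $C$ is a multiple of the identity.

*(iii) Variation of $M$.* In coordinate-free form, we have shown that for each $M\in\mathcal U_0$ there is a scalar $\theta(M)$ such that
$$y^\top M\gamma''(0)=\theta(M)\,\gamma'(0)^\top M\gamma'(0) \tag{4.5}$$
for all curves $\gamma$ in $\mathcal Y$ with $\gamma(0)=y=y(M)$.

Return to $M=I$ and let $M'=I+dd^\top$, with $d\in\mathcal T$ small and nonzero. Then $\psi(I)\le\psi(M')\le y^\top M'y=\psi(I)$, so $y(M')=y$. As $M'y=y$, the left side of (4.5) is the same for $I$ and $M'$. Therefore
$$\theta(I)\|v\|^2=\theta(M')\big(\|v\|^2+(d^\top v)^2\big)\quad\text{for all }v\in\mathcal T.$$
Since $\dim\mathcal T\ge2$, both scalars are zero. So $C=0$, and (4.4) gives $h_2=0$.

This holds at every point of $\mathcal Y$, so $\mathcal Y$ is an open subset of an affine subspace $\mathcal A$. By convexity, $y(M)$ minimizes $y'^\top My'$ over all of $\mathcal A$. Finally $0\notin\mathcal A$ because $\psi>0$. ∎

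### 4.3 Gradients of higher rank

We need two facts about quadratic forms. The *cone* of an indefinite $S\in\mathbb S$ is $\{b:S[b]=0\}$. If $S$ has rank two, the cone is a union of two hyperplanes, which we call its *components*. If $S$ has higher rank, the cone is its own single component.

**Lemma 4.3.** *Let $S$ be indefinite, and suppose that none of $R_1,\dots,R_l\in\mathbb S$ vanishes identically on a component of its cone. If $G[b]=0$ at every point $b$ of the cone where all $R_j[b]\neq0$, then $G\in\mathbb RS$.*

*Proof.* An irreducible real polynomial that changes sign divides every polynomial that vanishes on its real zero set (Bochnak et al., 1998, Theorem 4.5.1). So each irreducible factor of $S[\cdot]$ divides $G[\cdot]\prod_jR_j[\cdot]$. It divides no $R_j[\cdot]$, so it divides $G[\cdot]$. As $S[\cdot]$ has no repeated factor, the result follows. ∎

**Lemma 4.4.** *Let $N,S_1,S_2\in\mathbb S$ be linearly independent, with $N$ positive semidefinite of rank at least two. Then their quadratic forms are linearly independent on some two-dimensional subspace.*

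*Proof.* Choose $a$ with $N[a]>0$ at which $S_1[\cdot]/N[\cdot]$ has nonzero gradient. After subtracting multiples of $N$, we have $S_1[a]=S_2[a]=0$. Put $\ell_i(b)=a^\top S_ib$, so that $\ell_1\ne0$.

If $\ell_1(b)S_2[b]\neq\ell_2(b)S_1[b]$ for some $b$, the span of $a$ and $b$ has the required property. Otherwise equality holds identically. Then $\ell_2$ is not a multiple of $\ell_1$, since $S_1$ and $S_2$ are independent. Hence $S_i[\cdot]=\ell_i\ell$ for a common nonzero linear form $\ell$.

Both $\ker N$ and $\ker\ell_1\cap\ker\ell_2$ have codimension at least two, so some $z\in\ker\ell$ lies outside both. Choose $b$ with $\ell(b)\ne0$ and $\ell_1(z)\ell_2(b)\ne\ell_2(z)\ell_1(b)$. On the span of $z$ and $b$, the forms $S_1$ and $S_2$ are independent. Both vanish at $z$, while $N$ does not. ∎

**Proposition 4.5.** *If (H) holds and $N$ has rank at least two, then $\psi$ is of type II on a nonempty open subset of $\mathcal U_0$.*

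*Proof.* We show that $T=0$ on an open set.

*(i) Preliminaries.* At $M\in\mathcal U_0$, let $\mathcal R=\mathbb RN+\operatorname{range}Q$ and $\mathcal K=\mathcal R^\perp$. The sum is direct, because the range of $Q$ is orthogonal to $M$ and $N$ is not. So $\dim\mathcal R=\rho+1$, and $\mathcal K$ is the kernel of $\nabla^2F$ by (2.2). A configuration is regular exactly when its matrices $A_i$ are independent modulo $\mathcal K$.

Since $\nabla^2F$ has constant rank, each $\kappa\in\mathcal K$ extends to a smooth field with $(\nabla^2F)\kappa=0$. Differentiating this identity and pairing with $\kappa$ gives
$$T(\kappa,\kappa,\cdot)=0\qquad(\kappa\in\mathcal K). \tag{4.6}$$

Call a plane $E\subset\mathbb R^m$ *good* if $N$ is positive definite on $E$ and every quadratic form on $E$ is the restriction of a member of $\mathcal R$. By Lemma 4.4, almost every pair of vectors spans a good plane. Let $\mathbb S_E$ be the space of symmetric matrices with range in $E$. If $E$ is good, then $\mathbb S_E\cap\mathcal K=\{0\}$.

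*(ii) A degenerate case.* Call $M$ *special* if $N$ has rank two and $Rv=0$ for all $R\in\mathcal R$ and $v\in\ker N$.

Suppose that all matrices near $M$ are special. Let $\Pi$ be the orthogonal projector on $\ker N$. Every derivative $\dot N$ lies in $\mathcal R$, so differentiating $N\Pi=0$ gives $N\dot\Pi=0$. Together with $\Pi\dot\Pi\Pi=0$ and symmetry, this yields $\dot\Pi=0$. The range of $N$ is thus a fixed plane $E_0$. Since $\dim\mathcal R\ge3$, we have $\mathcal R=\mathbb S_{E_0}$. Hence $\mathcal K$ is locally constant, and
$$T(\kappa,\cdot,\cdot)=0\qquad(\kappa\in\mathcal K). \tag{4.7}$$

Call a hyperplane of $\mathbb R^m$ *contracted* if every $R\in\mathcal R$ restricts on it to a multiple of $N$. We claim that, if $M$ is not special, at most one line of a good plane $E$ lies in a contracted hyperplane.

Suppose that two lines of $E$ lie in contracted hyperplanes $V$ and $V'$. Since $E$ is good, some $R\in\mathcal R$ restricts to $0$ on $V$ and to $N$ on $V'$. Then $V\ne V'$ and $N$ vanishes on $V\cap V'$, so $\ker N=V\cap V'$. For $v$ in this kernel and any $R'\in\mathcal R$, the vector $R'v$ is orthogonal to both $V$ and $V'$, so it is zero. Thus $M$ is special, which proves the claim.

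The matrices of $\mathcal U_0$ that either are not special or satisfy (4.7) are dense in $\mathcal U_0$. By continuity, it suffices to prove $T=0$ at such a matrix $M$, which we now fix.

*(iii) A cone of candidate points.* Fix a good plane $E$. Steps (iii) and (iv) show that
$$T(X,X,\cdot)\ \text{ and }\ QX\ \text{ are linearly dependent for all }X\in\mathbb S_E. \tag{4.8}$$
This is a polynomial condition, so it suffices to verify it on a nonempty open subset of $\mathbb S_E$.

If $M$ is not special and a line of $E$ lies in a contracted hyperplane, let $a_*$ span that line. Otherwise let $a_*$ be any nonzero vector of $E$. For $X\succeq0$ with range $E$, put
$$S=QX-\mu N\in\mathcal R,\qquad \mu=Q(X,X)/\langle N,X\rangle,$$
so that $\langle S,X\rangle=0$. The product $\langle N,X\rangle S[a_*]$ is a polynomial in $X$. At any nonzero $X\in\mathbb S_E\cap N^\perp$, this polynomial equals $-Q(X,X)N[a_*]\neq0$. We may therefore assume $S[a_*]\ne0$. We also scale $X$ so that $\langle N,X\rangle=1$.

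Write $X=b_1b_1^\top+b_2b_2^\top$, so that $S[b_1]=-S[b_2]$. Replacing $(b_1,b_2)$ by $(b_1\cos\tau+b_2\sin\tau,\,-b_1\sin\tau+b_2\cos\tau)$ preserves $X$, and some $\tau$ makes both values zero. This is the device of Sturm and Zhang (2003). We obtain
$$X=x_1A_1+x_2A_2,\qquad x_1+x_2=1,\qquad N[a_i]=1,\qquad S[a_i]=0 .$$
The form $S$ is nonzero on $E$ and vanishes on two of its lines, so it is indefinite. Each component of its cone contains $a_1$ or $a_2$, and neither of these vectors is a multiple of $a_*$.

Let $\mathcal B=\{b:S[b]=0,\ N[b]=1\}$. For $b\in\mathcal B$ we have $Q(X,bb^\top)=\mu$. Consider a regular configuration of two or three points of $\mathcal B$ whose matrices have some $X'\in X+\mathcal K$ as an affine combination. Its direction is $X'$. We claim that it is flat.

The space $S^\perp/\mathcal K$ has dimension $\rho$. A regular triple in $\mathcal B$ therefore requires $\rho\ge3$, and then (H) applies. If $\rho=2$, (H) applies to pairs. It remains to treat a pair when $\rho\ge3$. By Lemma 4.3 with $R_1=N$, the matrices $bb^\top$ with $b\in\mathcal B$ span $S^\perp$. The pair thus extends to a regular triple in $\mathcal B$. This triple has the same direction and is flat, so the pair is flat too.

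*(iv) Proof of (4.8).* Put $\Delta=A_1-A_2$ and $G=T(X,X,\cdot)-T(X,X,A_1)N$. By (iii), $T(X,X,\Delta)=0$. For $b\in\mathcal B$ we have $G[b]=T(X,X,bb^\top-A_1)$.

If $(a_1,a_2,b)$ is regular, flatness gives $G[b]=0$. Otherwise
$$bb^\top=\gamma_1A_1+\gamma_2A_2+\kappa,\qquad\gamma_1+\gamma_2=1,\quad\kappa\in\mathcal K,$$
and $G[b]=T(X,X,\kappa)$.

Suppose that $\gamma_1\gamma_2\neq0$. The pairs $(b,a_2)$ and $(a_1,b)$ are then regular. Their directions are $X+x_1\kappa/\gamma_1$ and $X+x_2\kappa/\gamma_2$. The differences of their matrices are proportional to $\Delta+\kappa/\gamma_1$ and $\Delta-\kappa/\gamma_2$. Both pairs are flat by (iii), so (4.6) gives
$$2x_1T(X,\kappa,\Delta)+T(X,X,\kappa)=0,\qquad 2x_2T(X,\kappa,\Delta)-T(X,X,\kappa)=0 .$$
Since $x_1+x_2=1$, it follows that $T(X,X,\kappa)=0$.

Thus $G[b]=0$ for all $b\in\mathcal B$, except possibly when $bb^\top-A_i\in\mathcal K$ for $i=1$ or $2$. There are now two cases.

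* If (4.7) holds, there is no exception, and we apply Lemma 4.3 with $R_1=N$.
* If $M$ is not special, some $R\in\mathcal R$ is not a multiple of $N$ on any component of the cone. For a single component, choose $R$ with $R[a_1]\ne R[a_2]$. For two hyperplanes, neither is contracted, by the choice of $a_*$, so $R$ only has to avoid two proper subspaces of $\mathcal R$. Every exceptional $b$ is a zero of $R-R[a_1]N$ or of $R-R[a_2]N$. We apply Lemma 4.3 with these two forms and $N$.

In both cases $G\in\mathbb RS$. Hence $T(X,X,\cdot)$ is a linear combination of $QX$ and $N$. Pairing with $M$ and using (2.2) shows that the coefficient of $N$ is zero. This proves (4.8).

*(v) Polarization.* Let $A=aa^\top$ and $B=bb^\top$. Rank-one matrices span $\mathbb S$ and $\rho\ge2$. So for almost all $(a,b)$, the two vectors span a good plane and $QA,QB$ are independent. By (4.8), there are scalars $\alpha,\beta,\gamma_\pm$ with
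$$T(A,A,\cdot)=\alpha\,QA,\qquad T(B,B,\cdot)=\beta\,QB,\qquad T(A\pm B,A\pm B,\cdot)=\gamma_\pm\,Q(A\pm B).$$
Adding the two identities with signs $\pm$ gives $\gamma_\pm=\alpha\pm\beta$. Subtracting them then gives
$$2\,T(A,B,\cdot)=\beta\,QA+\alpha\,QB .$$
Evaluate this at $A$ and at $B$, and use the symmetry of $T$:
$$\alpha\,Q(A,B)=\beta\,Q(A,A),\qquad\beta\,Q(A,B)=\alpha\,Q(B,B).$$
Since $Q(A,A)Q(B,B)>Q(A,B)^2$, we get $\alpha=\beta=0$. So $T(A,B,\cdot)=0$ for almost all $(a,b)$, and hence $T=0$.

Therefore $F$ is locally a polynomial of degree at most two. By homogeneity it is a quadratic form. ∎

### 4.4 The classification

**Theorem 4.6.** *Let $\psi$ be an information function that is analytic on a nonempty connected open set $\mathcal U\subset\mathbb S_{++}$, and is of none of the types I, II, III on $\mathcal U$. Let $\rho$ be the largest rank of its Hessian on $\mathcal U$. Then there are a prior and $k=\min(3,\rho)$ candidate points for which conclusions (i)–(iii) of Lemma 4.1 hold.*

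*Proof.* We have $\rho\ge2$ because $\psi$ is not of type III. Let $\mathcal U_0$ be the dense open subset of $\mathcal U$ on which $N$ and $Q$ both have maximal rank. If (H) held, Proposition 4.2 or 4.5 would make $\psi$ of type I or II on an open set, and hence on $\mathcal U$ by analyticity. So some regular configuration of size $k$ is not flat, and Lemma 4.1 applies. ∎

Together with Theorem 3.2, this gives the classification.

**Corollary 4.7.** *An information function that is analytic on $\mathbb S_{++}$ has piecewise linear paths if and only if it is of type I, II or III.*

A criterion based on estimation variances usually gives zero information to a design under which the quantities of interest cannot be estimated. A weak form of this property singles out $c$-optimality.

**Corollary 4.8.** *Let $m\ge3$ and let $\psi$ be an information function that is analytic on $\mathbb S_{++}$. Suppose that $\lim_{\lambda\downarrow0}\psi(\bar M+\lambda I)=0$ for all $\bar M$ in a nonempty relatively open set $\mathcal O$ of positive semidefinite matrices of rank $m-1$. Then either $\psi$ is a $c$-criterion, or the conclusion of Theorem 4.6 holds.*

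*Proof.* We examine the three types.

For type I, the limit is $\min_{y\in\mathcal A}y^\top\bar My$, which vanishes only if $\ker\bar M$ meets $\mathcal A$. These kernels form an open set of lines. So $\mathcal A$ is a hyperplane and $\psi$ is a $c$-criterion.

For type II, the quadratic form $\psi^2$ vanishes on $\mathcal O$. This is an open piece of the smooth real part of the irreducible hypersurface $\det M=0$. The hypersurface has degree $m\ge3$, so $\psi^2=0$, which is impossible.

For type III, take $\bar M\in\mathcal O$ and an orthonormal basis in which $\bar M=\operatorname{diag}(D,0)$. Apply Lemma 3.1 at $M_\delta=\operatorname{diag}(D,\delta^2)$. Since $m-1\ge2$, the resulting hyperplane contains a direction
$$Z=\begin{pmatrix}0&d\\ d^\top&0\end{pmatrix},\qquad d^\top D^{-1}d=1 .$$
For small $\delta$, both matrices $M_\delta\pm\delta Z$ belong to $\mathcal O$. The function $\psi$ is affine on the open segment between them, and by monotonicity it tends to zero at both ends. Hence $\psi(M_\delta)=0$, which is impossible. ∎

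**Remark 4.1.** The prior in Theorem 4.6 is chosen by the construction. A change of parameter brings the problem to the form $M_0=I$ used by Sagnol and Pronzato, but it also transforms the criterion. We make no general claim about a criterion used with one fixed prior. For example, $E$-optimal designs do not depend on $\lambda$ when $M_0=I$.

**Remark 4.2.** Analyticity cannot be replaced by differentiability in Corollary 4.7. The criteria of Theorem 3.2(i) are differentiable, but in general they are only piecewise of type I. They are discrimination criteria of the kind introduced by Atkinson and Fedorov (1975).

## 5 Examples

### 5.1 L-optimality and the matrix means

Let $m\ge3$ and let $K$ be an $m\times r$ matrix of rank $r\ge2$. Consider
$$\big[\operatorname{trace}\,(K^\top M^{-1}K)^q\big]^{-1/q}\quad(0<q<\infty),\qquad \det(K^\top M^{-1}K)^{-1/r}.$$
These include the $A$-, $L$-, $D$- and $D_s$-criteria. They tend to zero at every singular $\bar M$ whose kernel is not annihilated by $K^\top$. Their gradients have rank $r$, so they are not $c$-criteria. By Corollary 4.8, none of them has piecewise linear paths.

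For $L$-optimality ($q=1$), put $Y=M^{-1}K$. The equality case of the Cauchy–Schwarz inequality shows that $Q(X,X)=0$ exactly when $XY\in\mathbb R\,MY$. Hence
$$\rho=mr-\tfrac12r(r-1)-1\ge4 .$$
For every such $K$, there are therefore a prior and three points whose $L$-optimal designs do not lie on finitely many segments. No reparametrization turns this path into a piecewise linear one.

For $m=2$, an explicit case is $A$-optimality with $M_0=I$, $a_1=(1,0)^\top$ and $a_2=(1,1)^\top$. Direct minimization gives
$$w_2^*=\sqrt{5\lambda^2+6\lambda+2}-2\lambda-1\qquad(0<\lambda\le1+\sqrt3).$$

### 5.2 Two points do not suffice

Consider $D$-optimality with two candidate points, in any dimension $m\ge2$. Let $g_{ij}=a_i^\top M_0^{-1}a_j$ and $g=g_{11}g_{22}-g_{12}^2$. Then
$$\det M(w,\lambda)=\lambda^{m-2}\det(M_0)\,\big[\lambda^2+\lambda(w_1g_{11}+w_2g_{22})+g\,w_1w_2\big].$$
If $g>0$, the optimal $w_1$ is $\frac12+\lambda(g_{11}-g_{22})/(2g)$, clipped to $[0,1]$. If $g=0$, a fixed vertex is optimal. Every two-point problem thus has a piecewise linear path, so the number three in Theorem 4.6 cannot be lowered.

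With $M_0=I_3$ and the three points $(2,\pm1,0)^\top$ and $(0,0,2)^\top$, the optimal total weight of the first two is
$$\tfrac1{12}\Big(4-4\lambda+\sqrt{19\lambda^2+28\lambda+16}\Big)\qquad(0<\lambda\le13).$$

### 5.3 Nonsmooth criteria

Theorem 4.6 needs analyticity only on an open set. The $E$-criterion $\lambda_{\min}(M)$ is analytic where this eigenvalue is simple. Its gradient is $yy^\top$, with $y$ ranging over an open piece of the unit sphere, so $\rho=m-1$. For $m\ge3$ it is of neither type I nor type III. It is not of type II either, because a linear space of symmetric matrices of rank at most one has dimension at most one. So Theorem 4.6 applies.

The $MV$-criterion and the $G$-criterion over a finite prediction set are piecewise of type I. They need a separate argument.

**Proposition 5.1.** *Let $m\ge3$ and let $c_1,\dots,c_l\in\mathbb R^m$ span a space of dimension at least two. Then $\psi(M)=1/\max_jc_j^\top M^{-1}c_j$ does not have piecewise linear paths.*

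*Proof.* Keep only a longest $c_j$ on each line through the origin. The function $V\mapsto\max_jV[c_j]$ is polyhedral and not linear on $\mathbb S_{++}$. At a generic point of a wall between two of its cells, the active matrices $c_jc_j^\top$ lie on a line. There are exactly two of them, since a point strictly between two has rank two. Call the active vectors $c_1,c_2$, and change coordinates so that this point is $V=I$.

The vectors $u=c_1-c_2$ and $v=c_1+c_2$ are nonzero and orthogonal. At $M_\eta=I+\eta_1A_1+\eta_2A_2$, the two variances agree exactly when
$$0=\det(M_\eta)\,u^\top M_\eta^{-1}v=\alpha_1\eta_1+\alpha_2\eta_2+\beta\eta_1\eta_2 .$$
Here $\alpha_i=(c_2^\top a_i)^2-(c_1^\top a_i)^2$. The coefficient $\beta$ is the Gram determinant of $(a_1,a_2)$ times $u^\top\Pi v$, where $\Pi$ projects on $\{a_1,a_2\}^\perp$. This polynomial in $(a_1,a_2)$ is nonzero at $a_1=u+v$ and any nonzero $a_2$ orthogonal to $u$ and $v$.

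We can thus choose $(a_1,a_2)$ close to $(c_1,c_2)$ with $\beta\ne0$ and $\alpha_1<0<\alpha_2$. The tie set is then a nondegenerate hyperbola, parametrized near $0$ by $t=\eta_1+\eta_2$. Near $0$, moving weight from $a_2$ to $a_1$ lowers the first variance and raises the second. So the tie is the unique optimum for each small $t$. With the prior chosen as in Lemma 4.1, formula (4.1) gives a unique optimal path that is affine on no interval. ∎

## 6 Conclusion

Among analytic information functions, the piecewise linearity behind the homotopy of Sagnol and Pronzato holds for all priors and candidate sets in exactly three families. Every other such criterion has a problem with at most three points on which a piecewise linear path of efficiency $1-\varepsilon$ needs of the order of $\varepsilon^{-1/4}$ pieces. For criteria that are only piecewise analytic, Theorem 4.6 determines the possible pieces. Theorem 3.2(i) and Proposition 5.1 show that the way they are joined also matters, and a full description of the admissible junctions remains open.
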